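# Graphon Hawkes Processes near Criticality: Lower Bounds and Network Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network recovery from event data is usually analyzed at a fixed distance from instability. We ask how far the stability conditions used by Baars, Laeven and Mandjes for graphon Hawkes processes can be relaxed. Let the baseline be bounded above and away from zero, and let the excitation kernel be a bounded density on $[0,1]$. For directed graphons bounded by $C_W>1$ with spectral radius at most $1-\delta$, we identify the effective sample size of a record of length $T$. It is $T\delta+\log T$ if $C_W<2$, and $1+T\delta^{\lfloor C_W\rfloor}$ if $C_W>2$. Our lower bounds hold for non-integer $C_W$; when $C_W<2$, they also require the model to allow a sufficiently large baseline. They are attained in probability, up to constants, for Hölder classes of order at least $9$, and for Haar-sparse graphons under growth conditions on the dimensions. At criticality, the edges of a fixed finite-dimensional model can be recovered consistently if $C_W<2$. For every $C_W>2$, we construct two critical networks that even an infinite record cannot reliably distinguish.

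## 1. Introduction

Event data in neuroscience, seismology and finance are often modeled as cascades, in which each event raises the rate of later ones. The analyst typically wants to know which locations excite which others. On a continuous domain, this structure is a graphon $W$. The graphon Hawkes process $N$ of [2], started from an empty history, has conditional intensity
$$
\lambda(t,x)=\nu(x)+\int_{(0,t)\times\mathscr X}W(x,y)h(t-s)\,N(\mathrm ds,\mathrm dy).\tag{1}
$$
When $h$ integrates to one, the process is stable if the integral operator with kernel $W$ has spectral radius $\rho(W)<1$.

Baars, Laeven and Mandjes [1] prove error bounds and support recovery for a penalized least-squares estimator in this model. Their Assumption 2 places three conditions on the graphon: $\rho(W)<1$, row integrals uniformly below one, and $W\leq C_W$. We study what remains when the second condition is dropped and the first is pushed to its boundary. The answer is decided by the third.

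The obstruction is easy to describe. A region needs measure about $1/C_W$ to be nearly critical on its own. For non-integer $C_W$, there is room for $K=\lfloor C_W\rfloor$ such regions and for one quiet region. If the $K$ regions feed each other in a chain, the last one fires at rate $\delta^{-K}$, where $\delta=1-\rho(W)$. Its noise then hides the input it receives from the quiet region. We must also show that no graphon does worse, and estimate $W$ when the process has no stationary regime.

Several parts of this picture have precedents. Wei and Winnicki [19] use weighted least squares for branching processes with immigration, and show that the immigration mean cannot be estimated consistently in the supercritical case. Körmendi and Pap [11] treat critical processes with two types. Herrera-Marín [10] studies univariate Hawkes processes near criticality, and relates the information on the baseline to a reciprocal moment of the intensity. Chains of critical types are classical [6], and Sornette [16] discusses amplification by non-normal Hawkes kernels.

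The closest lower bound for network recovery is due to Linkerhägner et al. [12]. They prove that an observation time logarithmic in the number of nodes is necessary and sufficient for sparse, weakly coupled networks, with the other parameters held fixed. Our concern is strong coupling and the dependence on $\delta$. The outcome differs from that for linear systems with additive noise, which can be learned at nearly the usual rate up to marginal stability [14].

Section 2 introduces the model and a resolvent bound, which shows that $\delta^{-K}$ is the largest possible amplification. Section 3 gives lower bounds for estimating the graphon, the intensity and the edge set. Section 4 constructs an estimator that attains the bounds for the graphon and the edge set, under the dimension and smoothness conditions stated there. It needs none of the row-integral, covariance and irrepresentability conditions of [1]. Section 5 lists the cases left open.

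**Conventions.** We write $[M]=\{1,\dots,M\}$, and $N(I)=N(I\times\mathscr X)$ for a time interval $I$. The constants $c,C>0$ may change between lines. They may depend on the fixed quantities in the assumptions and statements, but never on $T,\delta,M,H$ or $S$.

**Appendices.** Appendix A contains the spectral and moment estimates. Appendix B proves the main results.

## 2. Setup and assumptions

We observe $N$ on $[0,T]\times\mathscr X$, where $\mathscr X=[0,1]$ and $T\geq3$. Fix $0<\underline\nu\leq\overline\nu$, $\bar h\geq1$ and $C_W>1$.

**Assumption 1.** The parameter $\theta=(\nu,W,h)$ satisfies

(i) $\underline\nu\leq\nu\leq\overline\nu$;

(ii) $h$ is a probability density on $[0,1]$ with $h\leq\bar h$;

(iii) $0\leq W\leq C_W$ and $\rho(W)\leq1-\delta$, where $\delta\in[0,1/2]$.

Let $\Theta(\delta)$ be the set of these parameters. We identify $W$ with its integral operator. Since it maps $L^1$ boundedly into $L^\infty$, its spectral radius is the same on every $L^p$. Part (ii) implies $\int uh(u)\,\mathrm du\geq1/(2\bar h)$.

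We use the cluster representation [9, 2]. Immigrants form a Poisson process of intensity $\nu$, and an event at $(s,y)$ has a Poisson process of children with intensity $W(x,y)h(t-s)$. Each cluster is dominated by a Yule process of rate $C_W\bar h$, so counts on bounded intervals have all moments. By the likelihood formula [4, Section 7.3], the laws $\mathbb P_\theta$ on $[0,T]$ are equivalent, and
$$
\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\leq\mathbb E_\theta\int_0^T\!\!\int_{\mathscr X}\frac{(\lambda_\theta-\lambda_{\theta'})^2}{\lambda_{\theta'}}\,\mathrm dx\,\mathrm dt.\tag{2}
$$

**Assumption 2.** The functions $(\varphi_k)_{k\in[M]}$ are orthonormal, and $\max_k\|\varphi_k\|_\infty^2\leq c_\varphi M$.

This is Assumption 3(i) of [1], and covers the Haar and Legendre bases. Put $\beta_{k,l}=\langle W,\varphi_k\otimes\varphi_l\rangle$, and let $\mathcal E=\{(k,l)\in[M]^2:\beta_{k,l}\neq0\}$ be the edge set. We consider two subclasses of $\Theta(\delta)$.

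- In the *sparse class* $\Theta_{\mathrm{sp}}$, we have $W=\sum_{k,l\in[M]}\beta_{k,l}\varphi_k\otimes\varphi_l$ with $|\mathcal E|\leq S$. The baseline lies in the span of the $\varphi_k$, and $h$ lies in the span of given functions $\chi_1,\dots,\chi_H\in L^2[0,1]$.
- In the *Hölder class* $\Theta_{d,L}$, the functions $\nu,W,h$ have Hölder norm of order $d$ at most $L$ on $[0,1]$, $[0,1]^2$ and $[0,1]$, respectively.

Set $K=\lfloor C_W\rfloor$ and $m(t)=(\delta+1/t)^{-K}$. The *effective sample size* is
$$
n=\begin{cases}T\delta+\log T,&K=1,\\ 1+T\delta^K,&K\geq2,\end{cases}
\qquad\text{so that}\qquad n\asymp\int_1^T\frac{\mathrm dt}{m(t)}.
$$
The integer $K$ enters the upper bounds through the following inequality.

**Proposition 1 (Resolvent bound).** *If $0\leq W\leq C_W$ and $\rho(W)\leq1-\epsilon$ with $\epsilon\in(0,1]$, then*
$$\|(I-W)^{-1}\|_{L^2\to L^2}\leq C\epsilon^{-K},$$
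*where $C$ depends only on $C_W$.*

## 3. Lower bounds

Fix a kernel $h_0$ satisfying Assumption 1(ii). All our examples have $h=h_0$ and $\nu\equiv\overline\nu$, so the lower bounds hold even when these functions are known.

**Assumption 3.** The bound $C_W$ is not an integer. If $C_W<2$, then $\overline\nu\geq\nu_0$, where $\nu_0$ is the constant from the proof of Lemma 2, which depends only on $h_0$ and $\bar h$.

Since $K<C_W$, there are disjoint intervals $I_0,\dots,I_K\subset\mathscr X$ with $|I_0|>0$ and $|I_1|=\dots=|I_K|>1/C_W$. For $i\in[K]$, choose functions with
$$
0\leq u_i\leq v_i\leq\mathbf 1_{I_i},\qquad v_i=1\text{ on }\{u_i>0\},\qquad \int u_i=\mu\geq1/C_W.
$$
Also choose $0\leq v_0\leq\mathbf 1_{I_0}$, and put $v_{K+1}=0$. We use indicators for the Haar basis and smooth bumps for Hölder classes. The *chain graphon* is
$$
W_0=(1-\delta)\Big(\frac1\mu\sum_{i=1}^Ku_i\otimes(v_i+v_{i+1})+\frac12u_1\otimes v_0\Big).\tag{3}
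$$
Activity flows from $I_K$ down to $I_1$. The quiet region $I_0$ excites $I_1$ and receives no input.

**Proposition 2 (Information bound).** *Grant Assumption 3. Let $|\Delta|\leq1/4$ vanish outside $\{u_1=1\}\times\{v_0=1\}$. Then $(\overline\nu,W_0+\Delta,h_0)\in\Theta(\delta)$, with $\rho(W_0+\Delta)=1-\delta$, and its law $\mathbb P_\Delta$ satisfies*
$$\mathrm{KL}(\mathbb P_\Delta\|\mathbb P_0)\leq Cn\|\Delta\|_2^2.$$

We now state the lower bounds. The infima run over all estimators.

**Theorem 1 (Sparse graphons).** *Grant Assumption 3. There are constants $c,S_0,M_1$ with the following property. Let $(\varphi_k)$ be the Haar basis, with $M$ a power of two, and let $h_0$ lie in the span of $\chi_1,\dots,\chi_H$. Suppose that $M_1\leq M\leq\sqrt T$ and $S_0\leq S\leq M$, and put*
$$\epsilon_*^2=\min\{(\log M)/n,\ M^{-2}\}.$$
*Then:*

(i) $\displaystyle\inf_{\hat W}\sup_{\Theta_{\mathrm{sp}}}\mathbb P_\theta\big(\|\hat W-W\|_2^2\geq cS\epsilon_*^2\big)\geq\tfrac12$.

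(ii) $\displaystyle\inf_{\hat\lambda}\sup_{\Theta_{\mathrm{sp}}}\mathbb P_\theta\Big(\frac1T\int_0^T\!\!\int_{\mathscr X}(\hat\lambda-\lambda_\theta)^2\geq cS\epsilon_*^2\Big)\geq\tfrac12$.

(iii) *Every estimator of $\mathcal E$ errs with probability at least $1/2$ at some $\theta\in\Theta_{\mathrm{sp}}$ with $\min_{\mathcal E}|\beta_{k,l}|\geq c\epsilon_*$.*

**Remark 1.** Part (ii) concerns the loss in [1, Theorem 2]. Keep $M,H,S$ and $\delta>0$ fixed, and let $T\to\infty$. Any version of that theorem without the row-integral condition must then allow an error of order $\delta^{-K}/T$. For small $\delta$ our examples violate that condition, so they quantify the cost of removing it.

**Theorem 2 (Smooth graphons).** *Grant Assumption 3 with $h_0=\mathbf 1_{[0,1]}$. For every $d>0$ and all sufficiently large $L$,*
$$\inf_{\hat W}\sup_{\Theta_{d,L}}\mathbb P_\theta\big(\|\hat W-W\|_2^2\geq cn^{-d/(d+1)}\big)\geq\tfrac12.$$

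**Theorem 3 (Infinite records).** *Let $C_W>2$ and $\alpha>0$. There are two parameters in $\Theta(0)$ whose graphons have spectral radius one, finite Haar expansions and different edge sets, and whose laws on $[0,\infty)\times\mathscr X$ are within total variation distance $\alpha$.*

## 4. Optimal estimation and structure recovery

Our estimator applies a one-step correction to a pilot estimate, in the spirit of [20]. It does so on short time blocks, and gives little weight to blocks of high activity, as in [19].

Let $\Theta\subset\Theta(\delta)$. Choose a finite set $\mathcal N\subset\Theta$ such that every $\theta\in\Theta$ has a $\theta'\in\mathcal N$ with
$$\|\nu-\nu'\|_2+\|W-W'\|_\infty+\|h-h'\|_2\leq T^{-2}.\tag{4}$$
Put $R=1+\log|\mathcal N|$. Fix $a\in(0,1/2)$, let $B=T^{a/8}$, and write $[z]_A$ for the truncation of $z$ to $[-A,A]$. For the blocks $(2j,2j+2]$, with $0\leq j<J=\lfloor T/2\rfloor$, define
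$$
\Lambda_j=1+N((2j-1,2j]),\quad A_j=B^2M\sqrt{\Lambda_j},\quad m_j=m(2j+T^{1-a}),\quad w_j=\frac1{m_j+\Lambda_j}.
$$

Fix $k,l\in[M]$, a block $j$ and a pilot $\theta'\in\mathcal N$. Shift time so that the block is $(0,2]$, and let $P'$ be its law under $\theta'$ given the observed past. Immigrants are childless with probability at least $e^{-C_W}$. By thinning the childless immigrants, we can therefore write
$$N=\Pi+N'\quad\text{under }P',$$
where $\Pi$ is independent of $N'$ and is Poisson on $(0,1]\times\mathscr X$ with constant intensity $\kappa_0=\underline\nu e^{-C_W}$. Thus $\Pi$ acts as an unobserved randomized intervention. Put
$$
\Xi_t=\frac1{\kappa_0}\int_{(0,t\wedge1)\times\mathscr X}\varphi_l(y)\big(\Pi(\mathrm ds,\mathrm dy)-\kappa_0\,\mathrm ds\,\mathrm dy\big),\qquad
\xi^0_t=\mathbb E_{P'}\big[\Xi_t\,\big|\,N|_{(0,t)}\big].
$$
We take a predictable version of $\xi^0$. It depends only on the data and on $\theta'$, and is related to the inverse-intensity residuals of [3]. With $\xi_t=[\xi_t^0]_{B\sqrt M}$, define
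$$
U_j(\theta')=\beta'_{k,l}+\Big[\int_{(0,2]\times\mathscr X}\xi_t\,\varphi_k(x)\big(N(\mathrm dt,\mathrm dx)-\lambda_{\theta'}\,\mathrm dt\,\mathrm dx\big)\Big]_{A_j}.
$$
Let $\mathcal L_j$ be the likelihood on $[0,2j]$. Let $\pi_j\propto\mathcal L_j^{1/2}$ be the tempered posterior on $\mathcal N$; cf. [21]. Our estimator is
$$
\hat\beta_{k,l}=\frac{\sum_jw_j\sum_{\theta'\in\mathcal N}\pi_j(\theta')U_j(\theta')}{\sum_jw_j}.\tag{5}
$$
If $K\geq2$ and $T\delta^K<1$, we instead set $\hat\beta=0$.

**Theorem 4 (Coefficient estimation).** *Grant Assumptions 1 and 2, and suppose that $MR\leq c_0T^{1/2-a}$. For each $\alpha\in(0,1)$ there is a constant $C_\alpha$ such that, for every $\theta\in\Theta$, with probability at least $1-\alpha$,*
$$
\max_{k,l\in[M]}(\hat\beta_{k,l}-\beta_{k,l})^2\leq C_\alpha\frac{\log(2M)}n,\qquad
\sum_{k,l\in[M]}(\hat\beta_{k,l}-\beta_{k,l})^2\leq C_\alpha\frac{M^2}n.
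$$

**Corollary 1.** *Grant Assumptions 1 and 2, and fix $\alpha\in(0,1)$.*

(i) *Suppose that $M(S+M+H)\leq T^{1/2-a}$. There are estimators on $\Theta_{\mathrm{sp}}$ such that, with probability at least $1-\alpha$,*
$$\|\hat W-W\|_2^2\leq CS\log(2M)/n,$$
*and $\hat{\mathcal E}=\mathcal E$ whenever $\min_{\mathcal E}\beta_{k,l}^2\geq C\log(2M)/n$.*

(ii) *If $d\geq9$, there is an estimator on $\Theta_{d,L}$ with $\|\hat W-W\|_2^2\leq Cn^{-d/(d+1)}$, with probability at least $1-\alpha$.*

(iii) *Let $C_W<2$ and $\delta=0$, and keep the basis functions, $M$ and $H$ fixed. There is an estimator with $\mathbb P_\theta(\hat{\mathcal E}=\mathcal E)\to1$ as $T\to\infty$, for every $\theta\in\Theta_{\mathrm{sp}}$.*

Where both sets of hypotheses hold, part (ii) matches Theorem 2. Part (i) matches Theorem 1(i) and (iii) if also $n\geq M^2\log M$. Part (iii) and Theorem 3 place the boundary for recovery at criticality at $C_W=2$.

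**Remark 2.** The proof of Theorem 4 uses the spectral radius only through the bound on $\langle1,(I-rW)^{-1}1\rangle$ in Lemma 1. This quantity is at most $(1-r(1-\delta))^{-1}$ if $W$ is symmetric, or if its row integrals are at most $1-\delta$. On these subclasses, Theorem 4 holds with $K$ replaced by $1$, whatever the value of $C_W$. Exponents above one are therefore a feature of directed networks.

## 5. Concluding remarks

We have shown that the cost of approaching criticality is governed by the integer part of the bound on the graphon. Several questions remain open.

- At an integer $C_W$, our upper bound has exponent $C_W$, while the lower bounds for smaller values give only $C_W-1$. In particular, we do not decide recovery at criticality for $C_W=2$.
- For $C_W<2$ and small $\overline\nu$, Theorem 4 applies, but we have no matching lower bound. Frequent quiet periods may permit a faster rate; compare the Feller-type threshold in [10, Remark 4.8].
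- We prove no matching upper bound for the intensity loss, or for Hölder classes with $d<9$.
- The estimator (5) uses $\delta$ and is computationally expensive. We do not know whether a weighted version of the estimator of [1] attains the same rates.

## Appendix A: Spectral bounds and auxiliary results

### Amplification by a bounded graphon

We use three classical facts about a Hilbert–Schmidt operator $W$ with eigenvalues $z_i$, counted with algebraic multiplicity.

- Weyl's inequality gives $\sum_i|z_i|^2\leq\|W\|_2^2$ [15].
- For $j\geq2$, Lidskii's theorem gives $\sum_iz_i^j=\operatorname{tr}W^j=\int\prod_{i=1}^jW(x_i,x_{i+1})\,\mathrm dx$, where $x_{j+1}=x_1$; see [15], and [8] for digraph limits.
- Put $D(r)=\prod_i(1-rz_i)e^{rz_i}$. If $I-W$ is invertible, Carleman's inequality [5, Theorem XI.6.27] gives $|D(1)|\,\|(I-W)^{-1}\|\leq e^{(1+\|W\|_2^2)/2}$.

*Proof of Proposition 1.* We first bound the weight of closed walks. This limits the number of eigenvalues near one, after which Carleman's inequality applies.

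*Step 1: Closed walks.* The function $f=\sum_{i\geq0}W^i1$ is bounded, and satisfies $f\geq1$ and $Wf\leq f$. Hence $p(x,y)=W(x,y)f(y)/f(x)$ has row integrals at most one.

Along a cycle of length $j\geq2$, put $p_i=p(x_i,x_{i+1})$. The factors $f$ cancel, so $\prod_ip_i=\prod_iW(x_i,x_{i+1})\leq C_W^j$. By the arithmetic–geometric mean inequality,
$$
\prod_ip_i\leq C_W\Big(\prod_ip_i\Big)^{(j-1)/j}\leq\frac{C_W}j\sum_{l=1}^j\prod_{i\neq l}p_i.
$$
Each product on the right runs along an open path, and so integrates to at most one. Thus $\operatorname{tr}W^j\leq C_W$. For $0<r<1$, it follows that
$$
D(r)=\exp\Big(-\sum_{j\geq2}\frac{r^j}j\operatorname{tr}W^j\Big)\geq(1-r)^{C_W}.\tag{6}
$$

*Step 2: Counting eigenvalues.* Suppose that $K+1$ eigenvalues lie within distance $\kappa<1$ of one, and take $r=1-\kappa$. Each of them contributes a factor of modulus at most $2e\kappa$ to $D(r)$. For the other factors, use $|(1-z)e^z|\leq e^{|z|^2/2}$. Then (6) gives
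$$\kappa^{C_W}\leq(2e\kappa)^{K+1}e^{C_W^2/2}.$$
Since $K+1>C_W$, this fails for some $\kappa>0$ depending only on $C_W$. So at most $K$ eigenvalues lie within that distance of one.

*Step 3: The determinant.* At most $4C_W^2$ eigenvalues have modulus above $1/2$. Their factors in $D(1)$ have modulus at least $\kappa/e$, apart from at most $K$ factors, which have modulus at least $\epsilon/e$. For $|z|\leq1/2$ we have $|(1-z)e^z|\geq e^{-|z|^2}$. Hence $|D(1)|\geq c\epsilon^K$, and Carleman's inequality completes the proof. ∎

**Lemma 1.** *Let $\theta\in\Theta(\delta)$ and $t\geq1$. Then*
$$
\sup_{s\leq t}\mathbb E\int_{\mathscr X}\lambda(s,x)\,\mathrm dx\leq Cm(t),\qquad
\mathbb E\big[N([0,t])^2\big]\leq C\big(t^2m(t)^2+t\,m(t)^3\big).
$$

*Proof.* Let $\zeta$ be the supremum, over root locations, of the mean size of a cluster by age $t$. A sum of $j$ independent delays is at most $t$ with probability at most $er^j$, where
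$$r=\int e^{-u/t}h(u)\,\mathrm du\leq1-\frac1{4\bar ht}.$$
Thus $\rho(rW)\leq1-c(\delta+1/t)$. Sum over generations, bounding the density of the first by $C_W$. Proposition 1, applied to $rW$, gives
$$\zeta\leq1+eC_W\langle1,(I-rW)^{-1}1\rangle\leq Cm(t).$$
The mean total intensity up to time $t$ is at most $\overline\nu\zeta$, which proves the first bound.

Let $X_z$ count the events in $[0,t]$ of the cluster rooted at $z=(s,y)$. The compound Poisson variance formula gives
$$\mathbb EX_z^2=(\mathbb EX_z)^2+\int_s^t\!\!\int_{\mathscr X}W(x,y)h(u-s)\,\mathbb EX_{(u,x)}^2\,\mathrm dx\,\mathrm du.$$
Iterating this Volterra equation yields $\mathbb EX_z^2\leq\zeta^3$. Therefore $\mathbb E[N([0,t])^2]\leq(\overline\nu t\zeta)^2+\overline\nu t\zeta^3$. ∎

### Reciprocal moments for the chain

In the setting of Proposition 2, say that an event has type $i\in[K]$ if it lies in $\{u_i>0\}$. Put $r=1-\delta$. An event of type $i$ has a Poisson$(r)$ number of children of type $i$. If $i\geq2$, it independently has a Poisson$(r)$ number of type $i-1$.

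Let $Z_t$ be the sum of $h(t-s)$ over the times $s<t$ of type-1 events in the clusters of type-$K$ immigrants. Its law does not depend on $\Delta$.

**Lemma 2.** *Under Assumption 3, $\mathbb E(1+Z_t)^{-1}\leq C/m(t)$ for $t\geq1$.*

*Proof.* We bound the Laplace transform of $Z_t$ by constructing subsolutions of the branching equations.

For $\vartheta>0$, let $f_i(s)=1-\mathbb Ee^{-\vartheta X_i(s)}$. Here $X_i(s)$ is the corresponding sum at time $s$ for a single cluster, rooted at a type-$i$ event at time zero. The functions $f_i$ increase with $\vartheta$, and the branching property gives
$$
-\log(1-f_1)=r\,h*f_1+\vartheta h,\qquad -\log(1-f_i)=r\,h*f_i+r\,h*f_{i-1}\quad(i\geq2).
$$
Type-$K$ immigrants arrive at rate at least $\overline\nu/C_W$, so
$$
\mathbb E(1+Z_t)^{-1}\leq\int_0^\infty\exp\Big(-\vartheta-\frac{\overline\nu}{C_W}\int_0^tf_K(s)\,\mathrm ds\Big)\mathrm d\vartheta.\tag{7}
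$$

We use the following comparison principle. Let $b\geq0$, $0\leq f<1$ and $0\leq\phi\leq1/2$. Suppose that $\phi\leq f$ on $[s_0-1,s_0]$, and that on $(s_0,s_*]$,
$$-\log(1-f)\geq r\,h*f+b,\qquad\phi+\phi^2\leq r\,h*\phi+b.$$
Then $\phi\leq f$ on $(s_0,s_*]$. Indeed, $-\log(1-\phi)\leq\phi+\phi^2$ gives $(\phi-f)_+\leq h*(\phi-f)_+$ there, and Gronwall's lemma applies.

*Step 1: The first type.* Let $\vartheta\leq1/\bar h$. Since $1-e^{-x}\geq x/2$ on $[0,1]$, induction gives $f_1\geq4^{-j}\vartheta h^{*j}$ for all $j\geq1$. The function $h*h$ is continuous and positive on some interval. Its convolution powers are therefore continuous and positive on arbitrarily long intervals. Hence there are $s_1\geq\bar h$ and $0<c\leq1/2$ such that $f_1\geq c\vartheta$ on $[s_1-1,s_1]$.

For $s>s_1$, the function $\phi(s)=c\vartheta e^{-4\bar h(\delta+\vartheta)s}$ satisfies
$$r\,h*\phi\geq(1-\delta)(1+2\delta+2\vartheta)\phi\geq\phi+\phi^2.$$
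Thus $f_1\geq\phi$ on $[s_1,\infty)$. For general $\vartheta>0$, monotonicity lets us replace $\vartheta$ by $\min\{\vartheta,1/s\}$. This gives
$$
f_1(s)\geq c_1\min\{\vartheta,1/s\},\qquad s_1\leq s\leq1/\delta,\tag{8}
$$
where $c_1\in(0,1]$ depends only on $h_0$ and $\bar h$.

*Step 2: Moving along the chain.* Suppose that $f_{i-1}\geq\epsilon$ on $[s_0-1,s_*]$, and let $0<\ell\leq\min\{1/\delta,\epsilon^{-1/2}\}$. Put $\phi(s)=(\epsilon/6)\min\{(s-s_0)_+,\ell\}$. Then
$$h*\phi\geq\phi-\epsilon/6,\qquad\delta\phi+\phi^2\leq7\epsilon/36\leq5r\epsilon/6.$$
Comparison with $b=r\epsilon$ gives
$$f_i\geq\epsilon\ell/6\quad\text{on }[s_0+\ell,s_*].\tag{9}$$

*Step 3: Integration.* Put $\tau=\min\{t,1/\delta\}$. It suffices to bound (7) by $C\tau^{-K}$, and we may assume that $\tau$ exceeds a large constant.

Let $K=1$, and set $\nu_0=4/c_1$. For $1/\tau\leq\vartheta\leq1/s_1$, inequality (8) gives $\int_0^tf_1\geq c_1\log(\vartheta\tau)$. Since $\overline\nu c_1/C_W\geq2$, the integrand in (7) is at most $(\vartheta\tau)^{-2}$ on this range. Using monotonicity for larger $\vartheta$, we bound (7) by $2/\tau+(s_1/\tau)^2$.

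Let $K\geq2$, and write $\vartheta=x\tau^{-K}$ with $1\leq x\leq\tau$. By (8), $f_1\geq c_1\vartheta$ on $[\tau/2,\tau]$. Apply (9) for $i=2,\dots,K-1$ with $\ell=\tau/(4K)$. This is allowed, because the successive values of $\epsilon$ are at most $x\tau^{i-2-K}\leq\tau^{-2}$. We obtain $f_{K-1}\geq cx\tau^{-2}$, with $c\leq1$, on the remaining interval.

Apply (9) once more, with $\ell=\tau/(4K\sqrt x)$. Each application shortens the interval by at most $1+\tau/(4K)$, so
$$f_K\geq c\sqrt x/\tau\quad\text{on }[3\tau/4,\tau].$$
Using monotonicity for $x>\tau$, we bound (7) by
$$\tau^{-K}\Big(1+\int_1^\infty e^{-c\sqrt x}\,\mathrm dx\Big)+e^{-c\sqrt\tau}\leq C\tau^{-K}.\qquad∎$$

### Bias and variance on one block

Fix a block and its past, and drop the index $j$. Let $P$ and $P'$ be the conditional laws under the true parameter $\theta$ and the pilot $\theta'$. Write $\lambda,\lambda'$ for their intensities and $p,p'$ for their densities, and put $\mathcal H^2=\int(\sqrt p-\sqrt{p'})^2$. The next lemma shows that the bias is of second order in $\mathcal H$.

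**Lemma 3.** *Let $U=U(\theta')$ and $\varepsilon=\mathcal H^2+1/T$. Then $|U-\beta_{k,l}|\leq CA$, and*
$$|\mathbb E_PU-\beta_{k,l}|\leq CA\varepsilon,\qquad\mathbb E_P(U-\beta_{k,l})^2\leq C\Lambda+CA^2\varepsilon.$$

*Proof.* The first bound follows from the truncation. It implies the other two if $\mathcal H>1/4$, so assume $\mathcal H\leq1/4$. We prove an exact identity under $P'$ and then transfer it to $P$.

*Step 1: An identity under the pilot.* Let $D_t=\int\varphi_k(x)(\lambda-\lambda')(t,x)\,\mathrm dx$. This is an affine function of $N|_{(0,t)}$, in which an event at $(s,y)$ has coefficient
$$g(t-s,y)=\int\varphi_k(x)\big(W(x,y)h(t-s)-W'(x,y)h'(t-s)\big)\,\mathrm dx.$$
Since $\Pi$ is Poisson and independent of $N'$,
$$\mathbb E_{P'}[\xi_t^0D_t]=\mathbb E_{P'}[\Xi_tD_t]=\int_0^{t\wedge1}\!\!\int\varphi_l(y)g(t-s,y)\,\mathrm dy\,\mathrm ds.$$
Both temporal kernels are densities on $[0,1]$, so
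$$\mathbb E_{P'}\int_0^2\xi^0_tD_t\,\mathrm dt=\beta_{k,l}-\beta'_{k,l}.\tag{10}$$

*Step 2: Moments.* Under either law, the block is a Poisson cluster process. Its ancestors have total mean at most $C\Lambda$, and its cluster sizes have uniformly bounded moments of every order. For deterministic $|\phi|\leq C$, the $q$th cumulant of $\int\phi\,\mathrm dN$ is therefore at most $C_q\Lambda$ in modulus. Put $\Lambda^*=\Lambda+N((0,2])$. For every $q\geq2$ and under both laws,
$$\Big\|\int\phi\,\mathrm dN-\mathbb E\int\phi\,\mathrm dN\Big\|_q\leq C_q\sqrt\Lambda,\qquad\|\Lambda^*\|_q\leq C_q\Lambda.\tag{11}$$

The Poisson moment formulas give $\mathbb E_{P'}[\Xi_t^2(1+\Pi((0,1]))]\leq C\|\varphi_l\|_2^2=C$. By conditional Jensen and the independence of $\Pi$ and $N'$,
$$\|\xi^0_t\|_{L^q(P')}\leq C_q\sqrt M,\qquad\mathbb E_{P'}\big[(\xi^0_t)^2(\Lambda+N((0,t)))\big]\leq C\Lambda.\tag{12}$$

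*Step 3: The difference of the intensities.* With integrals over the block, put
$$\Gamma=\iint(\sqrt\lambda-\sqrt{\lambda'})^2,\qquad Y^2=\iint(\lambda-\lambda')^2\leq C\Lambda^*\Gamma.$$
By the likelihood formula, $e^{\Gamma/2}\sqrt{pp'}$ is the density of the process with intensity $\sqrt{\lambda\lambda'}$. Since $\int\sqrt{pp'}=1-\mathcal H^2/2$, it follows that
$$\int\Gamma\,(p\wedge p')\leq\int\Gamma\sqrt{pp'}\leq\mathcal H^2.\tag{13}$$

The total variation distance is at most $\mathcal H$. So, under either law, $\Gamma>1$ has probability at most $\mathcal H^2+\mathcal H\leq5/16$. Hence $Y\leq C\sqrt\Lambda$ with probability at least $1/2$.

Next apply (11) at each $(t,x)$. The $L^2$ distance between $\lambda-\lambda'$ and its mean function has $q$th moment at most $C_q\Lambda^{q/2}$. Together with the preceding probability bound, this shows that the mean function has $L^2$ norm at most $C\sqrt\Lambda$. Thus, under both laws,
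$$\|Y\|_q\leq C_q\sqrt\Lambda.\tag{14}$$

*Step 4: Bias.* The integral in the definition of $U$ equals $X+X'$, where
$$X=\int_0^2\xi_tD_t\,\mathrm dt,\qquad X'=\int\xi_t\varphi_k(x)\big(N(\mathrm dt,\mathrm dx)-\lambda\,\mathrm dt\,\mathrm dx\big).$$
We have $|X|\leq B\sqrt{2M}\,Y$, so $\|X\|_q\leq C_qA/B$ under both laws. Under $P$, the variable $X'$ is the terminal value of a centered martingale with quadratic variation at most $CB^2M^2\Lambda^*$. The Burkholder–Davis–Gundy inequality gives $\|X'\|_{L^q(P)}\leq C_qA/B$.

Choose $q$ large in terms of $a$. Then truncation at $A$ changes $\mathbb E_P[X+X']$ by at most $CA/T$. By (12) and (14), replacing $\xi^0$ by $\xi$ changes (10) by at most $CA/T$. It remains to compare $\mathbb E_PX$ with $\mathbb E_{P'}X$.

The event $F=\{\Lambda^*\leq B^2\Lambda,\ Y\leq B\sqrt\Lambda\}$ fails with probability at most $CT^{-2}$ under both laws. By Cauchy–Schwarz, its complement contributes at most $CA/T$ to either expectation. On $F$, we have $X^2\leq CA^2\min\{1,\Gamma\}$. Now use the identity
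$$|p-p'|=(\sqrt p-\sqrt{p'})^2+2\sqrt{p\wedge p'}\,|\sqrt p-\sqrt{p'}|.$$
Together with Cauchy–Schwarz and (13), it gives $\int_F|X|\,|p-p'|\leq CA\mathcal H^2$. This proves the bias bound.

*Step 5: Variance.* We have $\mathbb E_P(U-\beta_{k,l})^2\leq C(1+\mathbb E_PX^2+\mathbb E_PV)$, where
$$V=\int_0^2\xi_t^2\big(\Lambda+N((0,t))\big)\,\mathrm dt\leq2B^2M\Lambda^*.$$
The complement of $F$ contributes at most $CA^2/T$ to these expectations. On $F$, both $X^2$ and $V$ are at most $CA^2$. Since $p\leq2(p\wedge p')+2(\sqrt p-\sqrt{p'})^2$, the bounds (12) and (13) give
$$\mathbb E_P[(X^2+V)\mathbf 1_F]\leq CA^2\mathcal H^2+2\mathbb E_{P'}V\leq CA^2\mathcal H^2+C\Lambda.\qquad∎$$

## Appendix B: Proofs for Sections 3 and 4

*Proof of Proposition 2.* Where $\Delta\neq0$, the graphon $W_0$ lies in $[1/4,1/2]$. Hence $0\leq W_0+\Delta\leq C_W$.

Functions in the range of $W_0+\Delta$ vanish on $I_0$, and such functions are mapped into the span of $u_1,\dots,u_K$. On this span the operator sends $u_i$ to $(1-\delta)(u_i+u_{i-1})$, with $u_0=0$. Its spectral radius is therefore $1-\delta$.

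The events in $I_0$ are all immigrants. They form a Poisson process independent of $Z_t$, and they determine $\lambda_\Delta-\lambda_0$. The Poisson moment formulas give
$$\mathbb E_\Delta(\lambda_\Delta-\lambda_0)^2(t,x)\leq(\overline\nu\bar h+\overline\nu^2)\int\Delta(x,y)^2\,\mathrm dy.$$
On $\{u_1=1\}$ we have $\lambda_0(t,x)\geq\overline\nu+Z_t/2$. By (2), independence and Lemma 2,
$$\mathrm{KL}(\mathbb P_\Delta\|\mathbb P_0)\leq C\|\Delta\|_2^2\int_0^T\mathbb E(1+Z_t)^{-1}\,\mathrm dt\leq Cn\|\Delta\|_2^2.\qquad∎$$

The next two proofs use Fano's inequality [17, Chapter 2]. If $Q\geq2$ laws each have divergence at most $\kappa$ from a common law, then every test among them has average error at least $1-(\kappa+\log2)/\log Q$.

They also use a Varshamov–Gilbert bound [13, Lemma 4.10]. If $1\leq s\leq P/8$, a set of size $P$ has at least $\exp(cs\log(P/s))$ subsets of size $s$ whose pairwise symmetric differences have size at least $s/2$.

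*Proof of Theorem 1.* We perturb the chain graphon by wavelets of the finest scale.

*Step 1: The hypotheses.* Choose a power of two $M_0$, and a multiple $\mu$ of $1/M_0$ in $(1/C_W,1/K)$. Take $I_1,\dots,I_K$ to be consecutive intervals of length $\mu$ starting at zero, and let $I_0$ be the rest of $\mathscr X$. Use indicators in (3). Then $W_0$ has at most $M_0^2$ nonzero Haar coefficients. As $W_0/(1-\delta)$ is fixed, these have modulus at least some $c>0$. Put $S_0=2M_0^2$.

Let $\mathcal P$ index the products of two finest-scale wavelets supported in $I_1\times I_0$. For large $M$, these products have disjoint supports and height $M/2$, and are orthogonal to $W_0$. Moreover, $|\mathcal P|\geq cM^2$. For $\mathcal A\subset\mathcal P$, put
$$\Delta_{\mathcal A}=c_2\epsilon_*\sum_{(k,l)\in\mathcal A}\varphi_k\otimes\varphi_l,\qquad 0<c_2\leq1/2.$$
Then $|\Delta_{\mathcal A}|\leq1/4$. If $|\mathcal A|\leq S/2$, the perturbed parameter lies in $\Theta_{\mathrm{sp}}$. By Proposition 2, its divergence from $\mathbb P_0$ is at most $Cc_2^2|\mathcal A|\log M$.

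*Step 2: Parts (i) and (iii).* For (iii), apply Fano's inequality to the singletons $\mathcal A$, with $c_2$ small and $M_1$ large.

For (i), take a Varshamov–Gilbert family with $s=\lfloor S/2\rfloor$. Since $S\leq M$, the logarithm of its size is at least $cs\log M$. Every test then has average error at least $3/4$, while the graphons are at squared distance at least $c_2^2\epsilon_*^2s/2$ from each other. Testing by the hypothesis nearest to $\hat W$ proves (i).

*Step 3: Part (ii).* Fix a finest-scale wavelet $\varphi_l$ supported in $I_0$. Call a window $(3j,3j+3]\subset[0,T]$ *good for $l$* if it contains exactly one event in $I_0$, and this event lies in the middle third of the window and in the support of $\varphi_l$. Windows are good independently, each with probability at least $c/M$.

By Chernoff's bound, every such $l$ has at least $cT/M$ good windows, except with probability $Me^{-cT/M}\leq1/4$. Consider two perturbations $\Delta,\Delta'$ from Step 2. During the unit of time after the event $(s,y)$ of a good window,
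$$(\lambda_\Delta-\lambda_{\Delta'})(t,x)=(\Delta-\Delta')(x,y)\,h(t-s).$$
Sum over the good windows, using $\|h\|_2\geq1$ and $\varphi_l^2=M/2$ on its support. Outside the exceptional event, all pairs satisfy
$$\frac1T\iint(\lambda_\Delta-\lambda_{\Delta'})^2\geq c\|\Delta-\Delta'\|_2^2.$$
Testing by the intensity nearest to $\hat\lambda$ proves (ii), with probability at least $3/4-1/4$. ∎

*Proof of Theorem 2.* Choose $u_i$ and $v_i$ infinitely differentiable, with $u_1$ and $v_0$ equal to one on nondegenerate intervals. For large $L$, the functions $\overline\nu,W_0,h_0$ have Hölder norms at most $L/2$.

Let $q=\lceil q_0n^{1/(2d+2)}\rceil$, with $q_0$ a large constant. Place $P\asymp q^2$ disjoint squares of side $1/q$ in $\{u_1=1\}\times\{v_0=1\}$. On each square, put a rescaled smooth bump of height $c_2q^{-d}$. For small $c_2$, every sum of these bumps is bounded by $1/4$ and has Hölder norm at most $L/2$.

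A Varshamov–Gilbert family with $s=\lfloor P/8\rfloor$ gives $\exp(cq^2)$ hypotheses, at squared distance at least $cc_2^2q^{-2d}$ from each other. By Proposition 2, their divergences from $\mathbb P_0$ are at most $Cnc_2^2q^{-2d}\leq Cc_2^2q^2$. Fano's inequality completes the proof. ∎

*Proof of Theorem 3.* By decreasing $C_W$, we may assume $2<C_W<3$, so that Assumption 3 holds. Take $\delta=0$; then $n=1$ for every $T$. Compare $W_0$ with $W_0+\epsilon\varphi_k\otimes\varphi_l$, where $W_0$ and $(k,l)\in\mathcal P$ are as in the proof of Theorem 1.

By Proposition 2 and Pinsker's inequality, the laws on $[0,T]$ are within total variation distance $C\epsilon$, uniformly in $T$. Finite-horizon events form an algebra generating the full $\sigma$-field, so the bound also holds on $[0,\infty)$. Choose $\epsilon$ small. ∎

*Proof of Theorem 4.* If $K\geq2$ and $T\delta^K<1$, then $n\leq2$, and the claim follows from $\|W\|_2\leq C_W$. Otherwise $m(T)\leq T$. We bound the cumulative error of the pilots, and then sum the estimates of Lemma 3.

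*Step 1: The pilots.* Let $\theta'\in\mathcal N$ satisfy (4). Minkowski's inequality gives
$$\|\lambda_\theta-\lambda_{\theta'}\|_{L^2([0,T]\times\mathscr X)}\leq CT^{-2}\big(\sqrt T+N([0,T])\big).$$
By (2) and Lemma 1, $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\leq C$.

Put $\Sigma_j=\sum_{\theta''\in\mathcal N}(\mathcal L_j(\theta'')/\mathcal L_j(\theta))^{1/2}$, and let $e_j$ be the $\pi_j$-average of $\mathcal H^2$ on block $j$. Given the past, $\Sigma_{j+1}/\Sigma_j$ has mean $1-e_j/2$. By Jensen's inequality,
$$-\tfrac12\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\leq\mathbb E\log\Sigma_J\leq\log|\mathcal N|-\tfrac12\mathbb E\sum_je_j.$$
Hence $\mathcal R=\sum_j(e_j+1/T)$ satisfies $\mathbb E\mathcal R\leq CR$.

*Step 2: The weights.* Put $n_*=\sum_j1/m_j$. For $K=1$, we have $n_*\geq J\delta+\frac12\log(1+2JT^{a-1})$. For $K\geq2$, we have $n_*\geq J\delta^K$. In both cases $n_*\geq cn$.

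Lemma 1 gives $\mathbb E\Lambda_j\leq Cm_j$. By Cauchy–Schwarz,
$$\mathbb E\frac{n_*}{\sum_jw_j}\leq\frac1{n_*}\sum_j\frac{m_j+\mathbb E\Lambda_j}{m_j^2}\leq C.\tag{15}$$

The indices with $2j\leq T^{1-a}$ have $m_j\leq2^Km_0$, so $n_*m_0\geq cT^{1-a}$. Put $\ell=B^2M/\sqrt{m_0}$. Then $w_jA_j\leq\ell$, and the condition on $MR$ gives
$$\ell^2R^2\leq CT^{-a/2}n_*.\tag{16}$$

*Step 3: Summation.* Decompose $(\sum_jw_j)(\hat\beta_{k,l}-\beta_{k,l})$ into the sum of its conditional means and a martingale $\mathcal M_{k,l}$. Lemma 3, averaged over $\pi_j$, gives three bounds:

- the sum of conditional means has modulus at most $C\ell\mathcal R$;
- the martingale increments have modulus at most $C\ell$;
- the predictable quadratic variation is at most $C(n_*+\ell^2\mathcal R)$.

From now on, constants may depend on $\alpha$. By Step 1, (15) and Markov's inequality, there is an event of probability at least $1-\alpha/3$ on which $\mathcal R\leq CR$ and $\sum_jw_j\geq cn_*$. On this event, (16) bounds the sum of conditional means by $C\sqrt{n_*}$ and the quadratic variation by $Cn_*$, simultaneously for all $k,l$.

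Freedman's inequality [7] concerns a centered martingale with increments bounded by $b$. It bounds the probability of a terminal modulus at least $z$, together with predictable quadratic variation at most $v$, by $2\exp(-z^2/(2v+2bz))$.

Take $z=x\sqrt{n_*\log(2M)}$ with $x\geq1$. Since $M\leq c_0\sqrt T$, inequality (16) gives $\ell^2\log(2M)\leq Cn_*$. The probability is therefore at most $2(2M)^{-cx}$. For a large constant $x$, a union bound over $k,l$ gives the first claim, with additional failure probability at most $\alpha/3$.

Finally, $\mathbb E\mathcal M_{k,l}^2\leq C(n_*+\ell^2R)\leq Cn_*$. Markov's inequality for $\sum_{k,l}\mathcal M_{k,l}^2$ gives the second claim, with additional failure probability at most $\alpha/3$. ∎

*Proof of Corollary 1.* For (i), the functions $\nu$ and $h$ range over bounded subsets of Hilbert spaces of dimensions at most $M$ and $H$. There are at most $(M^2+1)^S$ supports, and $\|W-W'\|_\infty\leq c_\varphi M\|\beta-\beta'\|_{\ell^1}$. We can thus take $R\leq C(S+M+H)\log T$, and Theorem 4 applies with $a/2$ in place of $a$.

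Keep the coefficients with $|\hat\beta_{k,l}|>\eta=(C_\alpha\log(2M)/n)^{1/2}$, and set the others to zero. On the event of Theorem 4, every zero coefficient is removed and every other coefficient has error at most $2\eta$. All coefficients of modulus above $2\eta$ are kept.

For (ii), the entropy bound for Hölder balls [18, Theorem 2.7.1] gives $R\leq CT^{4/d}$. Use the Legendre basis with $M=\lceil n^{1/(2d+2)}\rceil$. For $d\geq9$ we have $MR\leq CT^{89/180}$, so Theorem 4 applies. By Jackson's theorem, $\hat W=\sum_{k,l}\hat\beta_{k,l}\varphi_k\otimes\varphi_l$ has squared error at most $C(M^2/n+M^{-2d})\leq Cn^{-d/(d+1)}$.

For (iii), we have $n=\log T$, and the entropy bound of part (i) applies for large $T$. Threshold the coefficients at $(\log T)^{-1/4}$, and use Theorem 4 with $\alpha$ arbitrarily small. ∎
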